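# When a Markov blanket survives manipulation: a proof by deletion and cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tillman and Spirtes (2010) showed that the conditional distribution of a target, given its Markov blanket in a manipulated graph, is unchanged by the manipulation if no manipulated child of the target is an ancestor of an unmanipulated child. Their proof, like later treatments of related results, passes through d-separation. We give a short proof directly from the factorization that defines a Bayesian network. Once the manipulated children and their descendants are summed out, none of the altered factors involves the target, so their contribution cancels from the conditional distribution. The argument needs no analysis of trails, no auxiliary nodes and no separation theorem. It assumes neither faithfulness nor positivity, and it also covers imperfect manipulations.

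**Keywords:** Bayesian networks, Markov blankets, invariance, interventions

## 1. Introduction

A rule for predicting a *target* $T$ from *predictors* $\mathbf{X}$ is often learned in one population and used in another, where some variables have been *manipulated*. An optimal rule stays optimal if $P(T|\mathbf{X})$ is the same in both populations. It is therefore useful to know which sets of predictors have this property.

Tillman and Spirtes (2010) give two sufficient conditions. Their first theorem concerns manipulations that avoid the target and its children. Their second and main theorem allows children to be manipulated, and takes as predictors the Markov blanket of the manipulated graph. To prove it, they attach a policy node to each manipulated variable and rule out active trails from these nodes to $T$ by successive case distinctions. Invariance then follows from a criterion of Spirtes et al. (2000), which rests on the theorem that d-separation implies conditional independence.

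Later work takes a similar route. Pfister et al. (2021) discard the manipulated children and their descendants, and call the blanket of $T$ among the remaining nodes the *stable blanket*. Its invariance implies the main theorem. They obtain that invariance from d-separation, as do Kühne et al. (2026), and Xiang (2026) extends the separation arguments to hidden variables and cycles. Liu et al. (2023) arrive at the same ancestor condition as Tillman and Spirtes, and use it with the do-calculus to turn an interventional conditional distribution into an ordinary one.

Here we show that two elementary operations suffice. Both are classical. One is the cancellation used to compute the distribution of a node given all the others in Gibbs sampling (Pearl, 1987). The other is summing out a childless node (Shachter, 1986), which we apply to the nodes discarded by Pfister et al. (2021). Our contribution is only to combine them into a direct proof. The standard proof of the d-separation theorem (Lauritzen et al., 1990) already contains both kinds of step, along with a translation between active trails and paths in a moral graph. The direct proof dispenses with that translation, with the policy nodes, and with the verification that every trail is blocked.

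Section 2 fixes notation, and section 3 contains the whole proof. Section 4 gives an example and an extension, neither of which the proof uses. Section 5 concludes.

## 2. Formal preliminaries

Let $\mathcal{G}$ be a directed acyclic graph on a finite set of variables $\mathcal{V}$, and write $\mathbf{Pa}_V^{\mathcal{G}}$ and $\mathbf{Ch}_V^{\mathcal{G}}$ for the parents and children of $V$. The *Markov blanket* $\mathbf{MB}_T^{\mathcal{G}}$ consists of the parents of $T$, its children, and the other parents of its children.[1]

A *Bayesian network* $\langle \mathcal{G},\mathcal{P}\rangle$ has the joint distribution

$$\mathcal{P}=\prod_{V\in\mathcal{V}}p_V .$$

The *factor* $p_V$ is a nonnegative function of $V$ and $\mathbf{Pa}_V^{\mathcal{G}}$ that sums to 1 over $V$ for each value of the parents.

A *manipulation* of $\mathbf{Z}\subseteq\mathcal{V}$ replaces the factors of the variables in $\mathbf{Z}$. The resulting distribution is

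$$\mathcal{P}_M=\prod_{V\in\mathcal{V}}p'_V,\qquad\text{where } p'_V=p_V \text{ for } V\notin\mathbf{Z}.$$

The *manipulated graph* $\mathcal{G}_M$ is $\mathcal{G}$ without the edges into $\mathbf{Z}$. Tillman and Spirtes consider *perfect* manipulations, in which each new factor $p'_Z$ depends on $Z$ alone. We also allow it to depend on $\mathbf{Pa}_Z^{\mathcal{G}}$.

We call $P(T|\mathbf{X})$ *invariant* if a single conditional distribution of $T$ given $\mathbf{X}$ is valid under both $\mathcal{P}$ and $\mathcal{P}_M$. For discrete variables, this means that the two conditional distributions agree wherever both are defined.

We write sums throughout. For continuous or mixed variables, the factors are densities and the sums are integrals, with respect to a $\sigma$-finite reference measure for each variable. All integrands are nonnegative, so the order of integration is immaterial. A manipulated variable may receive a new reference measure along with its new factor. Every perfect manipulation is thus included, even one that sets a continuous $Z$ to a constant: take the new law of $Z$ as its reference measure and put $p'_Z=1$.

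[1] This graphical description is the one used in the proofs of Tillman and Spirtes. Under faithfulness it agrees with their definition of the blanket as a minimal set that makes $T$ independent of the remaining variables.

## 3. Invariance by deletion and cancellation

We begin with the case in which no child of the target is manipulated. This is the first theorem of Tillman and Spirtes, which we prove from the definitions.[2]

**Theorem 1** *Let $\langle\mathcal{G},\mathcal{P}\rangle$ be a Bayesian network over $\mathcal{V}$, let $T\in\mathcal{V}$, and let $\mathbf{MB}_T^{\mathcal{G}}\subseteq\mathbf{X}\subseteq\mathcal{V}\setminus\{T\}$. If $\mathbf{Z}$ contains neither $T$ nor a child of $T$, then $P(T|\mathbf{X})$ is invariant under every manipulation of $\mathbf{Z}$.*

**Proof** Let $g$ be the product of the factors of $T$ and its children. It depends only on $T$ and $\mathbf{X}$, and it is the same in $\mathcal{P}$ and $\mathcal{P}_M$. No other factor involves $T$. So under either distribution, summing out the variables outside $\mathbf{X}\cup\{T\}$ leaves $g(t,\mathbf{x})h(\mathbf{x})$, where only $h$ depends on which distribution is used. The conditional distribution of $T$ given $\mathbf{X}=\mathbf{x}$ is therefore[3]

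$$\frac{g(t,\mathbf{x})\,h(\mathbf{x})}{\sum_{t'}g(t',\mathbf{x})\,h(\mathbf{x})}=\frac{g(t,\mathbf{x})}{\sum_{t'}g(t',\mathbf{x})}$$

in both cases. ■

A manipulated child obstructs this cancellation, because its factor changes and also involves $T$. The hypothesis of the main theorem lets us delete every such child without losing any member of the manipulated blanket.

**Theorem 2** *Let $\langle\mathcal{G},\mathcal{P}\rangle$ be a Bayesian network over $\mathcal{V}$, let $T\in\mathcal{V}$, and let $\mathbf{Z}\subseteq\mathcal{V}\setminus\{T\}$. If no node of $\mathbf{Ch}_T^{\mathcal{G}}\cap\mathbf{Z}$ is an ancestor in $\mathcal{G}$ of a node of $\mathbf{Ch}_T^{\mathcal{G}}\setminus\mathbf{Z}$, then $P(T|\mathbf{MB}_T^{\mathcal{G}_M})$ is invariant under every manipulation of $\mathbf{Z}$.*

**Proof** Delete from $\mathcal{G}$ the manipulated children of $T$ and all their descendants, and call the remaining graph $\mathcal{H}$. Children of deleted nodes are deleted, so every remaining node keeps its parents. The node $T$ remains by acyclicity, and its unmanipulated children remain by hypothesis. Thus in $\mathcal{H}$, as in $\mathcal{G}_M$, the children of $T$ are exactly the unmanipulated ones, and they and $T$ have their original parents. Hence $\mathbf{MB}_T^{\mathcal{H}}=\mathbf{MB}_T^{\mathcal{G}_M}$.

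Sum the deleted variables out of $\mathcal{P}$ and $\mathcal{P}_M$, children before parents. When its turn comes, each occurs only in its own factor, which sums to 1. The two marginals are therefore $\prod_{V\in\mathcal{H}}p_V$ and $\prod_{V\in\mathcal{H}}p'_V$. They form a Bayesian network on $\mathcal{H}$ and a manipulation of it that avoids $T$ and its children in $\mathcal{H}$. Apply Theorem 1 to this network with $\mathbf{X}=\mathbf{MB}_T^{\mathcal{H}}$. ■

The proof also identifies the invariant distribution:

$$P(T|\mathbf{MB}_T^{\mathcal{G}_M})\;\propto\;p_T\prod_{C\in\mathbf{Ch}_T^{\mathcal{G}}\setminus\mathbf{Z}}p_C ,$$

normalized over $T$. This one formula serves for all manipulations of $\mathbf{Z}$ at once.

The ancestor condition was used only to identify $\mathbf{MB}_T^{\mathcal{H}}$ with $\mathbf{MB}_T^{\mathcal{G}_M}$. Without it, the same argument still shows that $P(T|\mathbf{MB}_T^{\mathcal{H}})$ is invariant, which is the invariance of the stable blanket of Pfister et al. (2021).

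[2] We make explicit two hypotheses that the original statements leave to context. The inclusion $\mathbf{MB}_T^{\mathcal{G}}\subseteq\mathbf{X}$ in Theorem 1 is used in the original proof and stated just after it. The condition $T\notin\mathbf{Z}$ in Theorem 2 is necessary, as the network with the single node $T$ shows.

[3] The denominator on the left is the marginal mass or density of $\mathbf{X}$, so it is almost surely positive and finite under the distribution in question. Wherever it is, so are $h(\mathbf{x})$ and $\sum_{t'}g(t',\mathbf{x})$, and the cancellation is valid. The set on which the latter sum is zero or infinite is thus null under both distributions, and any fixed law for $T$ may be used there.

## 4. An example and an extension

Three variables are enough to show the role of the ancestor condition. Let $T,\varepsilon_1,\varepsilon_2$ be independent standard Gaussians, and suppose that $Z$ is perfectly manipulated. First take

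$$C=T+\varepsilon_1,\qquad Z=T+2C+\varepsilon_2 .$$

Only $Z$ is deleted, and the manipulated blanket is $\{C\}$. Before and after the manipulation, $T$ given $C$ is Gaussian with mean $C/2$ and variance $1/2$. Now reverse the edge between the children:

$$Z=T+\varepsilon_1,\qquad C=T+2Z+\varepsilon_2 .$$

The manipulated blanket is $\{Z,C\}$, and both of its members are deleted. Before the manipulation, $Z$ and $C-2Z$ are two measurements of $T$ with independent unit noise, so $E[T|Z,C]=(C-Z)/3$. Afterwards only $C-2Z$ is informative, and $E[T|Z,C]=(C-2Z)/2$. The condition therefore cannot be dropped.

Like Tillman and Spirtes, we defined a network by a product of conditional probabilities or densities. Both theorems remain true if the factors are arbitrary probability kernels on standard Borel spaces. The deletion in Theorem 2 is unchanged. In Theorem 1, division is replaced by disintegration: on standard Borel spaces, a probability kernel $\rho(dt,dv|s)$ can be written as $q(dt|v,s)\,\rho(dv|s)$ for some probability kernel $q$, where $\rho(dv|s)$ is the marginal kernel (Kallenberg, 2017, Theorem 1.25).

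To prove Theorem 1 in this setting, generate the nodes with parents before children. We claim that once $T$ has been generated, its law given the other generated nodes has a version $q$ that is common to $\mathcal{P}$ and $\mathcal{P}_M$ and depends only on the values $s$ of the blanket nodes generated so far. Initially $q$ is the kernel of $T$. If the next node $V$ is not a child of $T$, then its kernel does not involve $T$, so $q$ remains valid. If $V$ is a child, with kernel $k$, then the law of $(T,V)$ given the other generated nodes is $q(dt|s)\,k(dv|t,s)$ under both distributions. Disintegrating this kernel gives the next $q$, which proves the claim. The final $q$ depends only on $\mathbf{MB}_T^{\mathcal{G}}\subseteq\mathbf{X}$, so it is a common version of $P(T|\mathbf{X})$.

## 5. Conclusions

The main theorem of Tillman and Spirtes is their first theorem applied to a smaller network, and the first theorem is the cancellation of a factor that does not involve the target. The ancestor condition guarantees that the smaller network has the same blanket as the manipulated graph. Since the new factors are only summed out or cancelled, their form is irrelevant, and imperfect manipulations need no further argument.

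As in the original work, we have assumed that the graph is acyclic and that there are no unmeasured common causes. When these assumptions fail, the appropriate sets of predictors are different (Xiang, 2026), and we make no claim about those settings.
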